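# On Linear Programs that Beat Local Search for Unweighted Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

For the unweighted matching problem in $k$-uniform hypergraphs, local search with swaps of logarithmic size achieves ratio $\frac{k+1}{3}+\epsilon$, and much larger swaps do no better. Chan and Lau asked whether lift-and-project relaxations capture local search. They showed that the Sherali-Adams hierarchy on the standard LP does not, and they gave a polynomial size LP with integrality gap at most $\frac{k+1}{2}$. We prove the following for the unweighted problem and every fixed $k\ge 3$.

- Once slack variables are added to the standard LP, a *constant* number of Sherali-Adams rounds brings the integrality gap strictly *below* $\frac{k+1}{3}$, by a very small constant. The same holds for a constant level of the Lasserre hierarchy. In particular, 3-dimensional matching has a polynomial size LP with integrality gap below $4/3$. The solutions can be rounded in expected polynomial time.
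- Without slack variables, the number of Sherali-Adams rounds needed to reach the ratio $\frac{k+1}{3}$ on hypergraphs of maximum degree $\Delta$ is $\Theta_k(\Delta)$ in the worst case.

The main step replaces an improving swap of logarithmic size by one of linear size. This swap is glued together from constant size pieces, each drawn from a different local distribution of the LP.

## 1 Introduction

A matching in a hypergraph $H=(V,E)$ is a set of pairwise disjoint hyperedges. We study the problem of finding a largest matching when every hyperedge has $k$ vertices. This is the unweighted $k$-set packing problem, and it contains $k$-dimensional matching. Local search with constant size swaps has ratio $\frac k2+\epsilon$ [HS89]. Swaps of logarithmic size give $\frac{k+1}{3}+\epsilon$ [CGM13], and this ratio is attainable in polynomial time [Cyg13, FY14]. Fürer and Yu [FY14] showed that even swaps of size $O(|E|^{1/5})$ cannot beat $\frac{k+1}{3}$.

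Chan and Lau [CL10] asked whether convex relaxations strengthened by local constraints capture such algorithms. They proved that the Sherali-Adams hierarchy on the standard LP does not. They also constructed a polynomial size LP with gap at most $\frac{k+1}{2}$, and suggested that stronger relaxations might eventually improve on local search. For large $k$ this was recently confirmed [HM26, HMW+26]. For small $k$, we know of no published relaxation of polynomial size whose gap has been shown even to match local search. For $k=3$, the bound of [CL10] is $2$, while local search gives $4/3+\epsilon$.

There is an evident obstacle. The analysis behind $\frac{k+1}{3}$ finds cycles of logarithmic length in the conflict graph of two matchings, whereas a constant level of a hierarchy sees only neighborhoods of constant radius. We show that a constant level nevertheless captures this analysis, and even improves on it, for every $k\geq 3$.

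**1.1 Our Results.** Let $\delta(v)$ be the set of hyperedges containing $v$, and write $x(F)=\sum_{e\in F}x_e$. The standard relaxation and its version with slack variables are

$$\text{(LP)}\qquad \max\ x(E)\quad\text{s.t.}\quad x(\delta(v))\le 1\ \ \forall v\in V,\qquad x\ge0,$$

$$(\text{LP}^=)\qquad \max\ x(E)\quad\text{s.t.}\quad x(\delta(v))+s_v=1\ \ \forall v\in V,\qquad x,s\ge0 .$$

Our relaxation $(\text{LP}_r)$ has a variable $y_N$ for each matching $N$ with $|N|\le r$, where $y_\emptyset=1$. For each matching $N$ and each set $U$ of vertices not covered by $N$, with $|N|+|U|\le r$, take the inequality

$$\prod_{e\in N}x_e\prod_{v\in U}\bigl(1-x(\delta(v))\bigr)\ \ge\ 0. \tag{1.1}$$

Expand it using $x_e^2=x_e$, and $x_ex_f=0$ for distinct intersecting $e,f$. Then replace each monomial by the corresponding variable. The objective is to maximize $\sum_e y_{\{e\}}$. For fixed $r$ this LP has polynomial size.

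**Theorem 1.1.** *For every $k\ge3$ there are constants $r_k$ and $\epsilon_k>0$ such that $(\mathrm{LP}_{r_k})$ has integrality gap at most $\frac{k+1}{3}-\epsilon_k$ for unweighted $k$-uniform hypergraphs. For fixed $k$, an optimal solution can be rounded to a matching within this factor in expected polynomial time.*

The rounding makes this bound an approximation ratio as well. However, our $\epsilon_k$ is only $2^{-k^{O(k)}}$, and $r_k$ is enormous. The point of the theorem is that a single polynomial size LP certifies a bound that local search does not reach. The standard hierarchies inherit this bound.

**Theorem 1.2.** *For unweighted $k$-uniform hypergraphs with $k\ge3$, the integrality gap is at most $\frac{k+1}{3}-\epsilon_k$ after $r_k$ rounds of Sherali-Adams on $(\mathrm{LP}^=)$, and also at level $r_k$ of the Lasserre hierarchy.*

So the negative result of [CL10] depends on how the LP is written. For the hierarchy they studied, we determine the number of rounds up to a factor depending on $k$.

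**Theorem 1.3.** *Let $k\ge3$. On unweighted $k$-uniform hypergraphs of maximum degree $\Delta$, the integrality gap after $r_k\Delta$ rounds of Sherali-Adams on $(\mathrm{LP})$ is at most $\frac{k+1}{3}-\epsilon_k$. For infinitely many $\Delta$, there is such a hypergraph on which the gap exceeds $\frac{k+1}{3}$ after any number of rounds less than $\Delta/8$.*

The second statement of Theorem 1.3 is obtained from the example in [CL10].

**1.2 Techniques.** Let $M$ be a matching with no improving swap of constant size, and let $O$ be a much larger matching. The known analyses derive from $O$ a graph $\Gamma$ on $M$ with average degree above $2$. A subgraph of $\Gamma$ with more edges than nodes gives an improving swap. An LP solution supplies only local distributions for $O$. In these, $\Gamma$ looks like a tree, and different samples may conflict with each other.

We build a dense graph that need not occur in any sample. We choose a sparse random set of *terminals* in $M$, each with at least three outgoing directions, and join them by long paths of $\Gamma$. Since $\Gamma$ branches, each direction reaches exponentially many places. Almost all directions can therefore be paired up, which gives about $3/2$ paths per terminal.

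Paths with different terminals rarely collide, because terminals are sparse. The difficulty lies with paths at a common terminal, since they come from different samples. We keep them apart by giving each terminal a random coloring of $V$ and reweighting the local distributions to agree with it. The cost of this reweighting is independent of the path length, so the exponential branching absorbs it. This gives gap $\frac{k+1}{3}+\epsilon$.

The resulting inequality has an extra term for LP weight on hyperedges that share two vertices with a hyperedge of $M$. If the inequality is nearly tight, we can delete these hyperedges at little cost and round again. Repeating this yields many matchings, no two of which share a pair of vertices. Their average has small codegrees, so it can be rounded almost without loss, even after a small amount of the LP solution is mixed in. This gives the strict improvement.

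**1.3 Related Work.** The standard LP has gap at most $k-1+\frac1k$ [Für81, CL10]. The bound $\frac{k+1}{2}$ holds for the Lovász $\vartheta$-function [CL10], and after a bounded number of Chvátal-Gomory rounds [ST10, EFRW26].

The closest work is that of Hajiaghayi and Mittal [HM26]. They proved gap $\frac k4+O(\sqrt k)$ for an LP with local distributions on neighborhoods, together with asymptotically matching hardness. Hu et al. [HMW+26] obtained ratio $(\frac14+\epsilon)k+O_\epsilon(1)$ from a configuration LP. Both bounds are stronger than Theorem 1.1 for large $k$, and they rest on potential functions. Our theorem is of interest for small $k$, and for its direct simulation of logarithmic local search.

Several of our ingredients are borrowed.

- Improving swaps from dense subgraphs go back to Berman and Fürer [BF94] and Halldórsson [Hal95]. The idea of rerunning an algorithm after discarding its first solution also appears in [BF94].
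- Section 3.1 adapts the counting arguments of [CGM13, Cyg13], and the "tail changes" of [FY14], to local distributions.
- The random colorings are a form of color coding [AYZ95].
- Lemma 4.2 is Kahn's fractional form [Kah96] of the Frankl-Rödl-Pippenger theorem. We include a proof by the Rödl nibble [Röd85].

## 2 Local Functions and the Hierarchies

We regard polynomials in $x$ as functions of a matching $O$, evaluated at its incidence vector. The functions $\mathbf 1[N\subseteq O]$, with $N$ ranging over matchings, are linearly independent. A feasible solution $y$ of $(\text{LP}_r)$ therefore defines a linear functional $\tilde{\mathbb E}$ by $\tilde{\mathbb E}\,\mathbf 1[N\subseteq O]=y_N$ for $|N|\le r$. From now on we write $x_e=y_{\{e\}}$ for the LP values. They form a fractional matching, that is, a feasible solution of (LP).

A *query* names a vertex and returns the hyperedge of $O$ that covers it, or reports that there is none. A function of $O$ is *$r$-local* if it can be computed with at most $r$ adaptive queries.

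**Lemma 2.1.** *The functional $\tilde{\mathbb E}$ is defined on all $r$-local functions, and is nonnegative on the nonnegative ones. For $E'\subseteq E$, the restriction of $y$ to matchings in $E'$ is feasible for $(\mathrm{LP}_r)$ on $(V,E')$.*

*Proof.* The matchings that produce a given sequence of answers have an indicator function of the form (1.1). An $r$-local function is a combination of these indicators, with its values as coefficients. This proves the first claim. For the second, a constraint for $(V,E')$, evaluated at $O\cap E'$, is a nonnegative $r$-local function of $O$. $\square$

For fixed $r$, this expansion also evaluates $\tilde{\mathbb E}$ in polynomial time on all the functions used below.

Any *identity* between linear combinations of local functions is preserved by $\tilde{\mathbb E}$. An *inequality* is preserved if it is a sum of inequalities between local functions, and we then say that it holds *locally*. We apply $\tilde{\mathbb E}$ only to inequalities of this kind.

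**Lemma 2.2.** *Each of the following relaxations is at least as strong as $(\mathrm{LP}_r)$:*

1. *$r$ rounds of Sherali-Adams on $(\mathrm{LP}^=)$, with all variables treated as binary;*
2. *level $r$ of the Lasserre hierarchy;*
3. *$r\Delta$ rounds of Sherali-Adams on $(\mathrm{LP})$, where $\Delta$ is the maximum degree.*

*Proof.* In cases 1 and 3, multiply the constraint at $v$ by a monomial containing some $x_e$ with $e\in\delta(v)$. This shows that a sum of nonnegative variables is at most zero. Hence every monomial containing two distinct intersecting hyperedges has value zero, as in [CL10, Lemma 3.2].

In case 1, the lifted equations allow us to replace $s_v$ by $1-x(\delta(v))$ in any monomial of degree at most $r$. So (1.1) is the nonnegativity of $\prod_{e\in N}x_e\prod_{v\in U}s_v$.

In case 3, (1.1) involves at most $r\Delta$ variables. On these variables the solution gives a probability distribution supported on matchings, and so (1.1) holds.

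In case 2, we have a functional on polynomials of degree at most $2r$, modulo $x_e^2=x_e$ and $x_ex_f=0$ for distinct intersecting $e,f$, that is nonnegative on squares. The left side of (1.1) equals its own square modulo these relations. $\square$

## 3 Capturing Local Search in a Constant Number of Rounds

For a matching $M$, let $\mathrm{cl}(M)$ be the set of hyperedges that share at least two vertices with some hyperedge of $M$. Note that $M\subseteq\mathrm{cl}(M)$.

**Theorem 3.1.** *For every $k\ge3$ and $0<\gamma<1$ there is an $r$ with the following property. Given a feasible solution of $(\mathrm{LP}_r)$, one can find in expected polynomial time a matching $M$ with*

$$3x(E)+x(\mathrm{cl}(M))\le (k+1+4\gamma)|M|. \tag{3.1}$$

We first fix the constants. Let

$$\rho=\lceil16/\gamma^2\rceil,\quad b=1+k\rho,\quad \ell=\lceil2/\gamma\rceil,\quad \kappa=kb\ell,\quad \theta=10^{-4},\quad C=1/\theta,\quad \beta=\theta\gamma/k.$$

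Choose an integer $R\geq1$ with

$$Ck^2\kappa(R+2)2^{1-R}\le 1/300, \tag{3.2}$$

and put $B=2^kk^{\kappa k^{R+1}}$. Next choose an integer $L\ge R$ so large that $\xi=L^{-3}$ and $\tau=B^22^{1-L}/(\xi\beta^2)$ satisfy

$$2B\xi\le1,\qquad C\kappa L^2\xi\le1/300,\qquad Ck\tau\le1/300. \tag{3.3}$$

This is possible because $B$ does not depend on $L$. Finally let $g=2\ell L$, $h=\lceil k/\gamma\rceil$ and $t=k^hgb+1$. Every local function below needs a number of queries bounded in terms of $k$ and $\gamma$, and we take $r$ to exceed this bound.

For a matching $N$, let $M(N)$ be the set of hyperedges of $M$ that intersect a hyperedge of $N$. We call $N$ *improving* if $|M(N)|<|N|$. In that case, replacing $M(N)$ by $N$ enlarges $M$.

> **Rounding Algorithm**
>
> 1. Set $M\leftarrow\emptyset$.
> 2. While there is an improving matching of size at most $t$, apply it.
> 3. If (3.1) holds, return $M$.
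> 4. Repeat the routine in Figure 2 until it finds an improving matching. Apply it and go to Step 2.
>
> *Figure 1: The algorithm for Theorem 3.1.*

It suffices to show that each trial in Step 4 succeeds with constant probability. For the rest of this section, fix a matching $M$ that has no improving matching of size at most $t$ and that violates (3.1).

**3.1 A Dense Graph of Large Girth.** For any matching $O$, let $G=G(O)$ be the bipartite graph with sides $M$ and $O$ in which intersecting hyperedges are adjacent. A hyperedge in $M\cap O$ appears on both sides. The maximum degree of $G$ is at most $k$, and every $f\in O$ has a neighbor. The neighbors of $m\in M$ are found with $k$ queries, so anything determined by a ball of bounded radius in $G$ is local.

For $S\subseteq M$, let $Q(S)$ be the set of $f\in O$ whose neighbors all lie in $S$. If $|S|<t$, then $|Q(S)|\le|S|$ by the choice of $M$. Call $S$ *tight* if $|Q(S)|=|S|$.

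**Lemma 3.2.** *Let $ks<t$. Any union of tight sets of size at most $s$ is tight.*

*Proof.* If $S$ and $T$ are tight and $|S\cup T|<t$, then

$$|S|+|T|=|Q(S)\cup Q(T)|+|Q(S\cap T)|\le|Q(S\cup T)|+|Q(S\cap T)|\le|S|+|T|.$$

So $S\cup T$ and $S\cap T$ are tight, and $Q(S\cup T)=Q(S)\cup Q(T)$.

We now use induction on the number of sets. Let $U=T_1\cup\dots\cup T_{j-1}$ and $T=T_j$. The neighbors of any $f\in Q(U\cup T)$ are covered by at most $k$ of the sets, whose union has size less than $t$. By the first paragraph, $f\in Q(T_i)$ for some $i$. Hence $Q(U\cup T)=Q(U)\cup Q(T)$. Also $U\cap T=\bigcup_{i<j}(T_i\cap T)$ is a union of tight subsets of $T$, so it is tight. Therefore $|Q(U\cup T)|=|U|+|T|-|U\cap T|$. $\square$

For $s<t$, let $P_s$ be the union of all tight sets of size at most $s$. If $S$ is such a set, then the $M$-side of each component of $G[S\cup Q(S)]$ is tight. So only connected sets matter, and membership in $P_s$ is local. By averaging, there is an $s\in\{gb,kgb,\dots,k^{h-1}gb\}$ with

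$$\tilde{\mathbb E}\,|P_{ks}\setminus P_s|\le\gamma|M|/k. \tag{3.4}$$

Fix this $s$, and put $P=P_s$, $A=M\setminus P$ and $O'=O\setminus Q(P)$.

The components of $G[P\cup Q(P)]$ are called *clusters*. By Lemma 3.2, each cluster has the same number $j$ of nodes on its two sides. It is *small* if $j\le\rho$, and *large* otherwise. A small cluster with a neighbor in $O'$ is *assigned* to its first such neighbor, in a fixed order of $E$. Large clusters are not assigned.

Define a multigraph $\Gamma=\Gamma(O)$ on the node set $A$ as follows. A hyperedge $f\in O'$ is an edge of $\Gamma$ if it has exactly two neighbors in $A$ and every cluster adjacent to $f$ is assigned to $f$. The ends of this edge are the two neighbors. The *bundle* $N_f$ consists of $f$ and the $O$-sides of its adjacent clusters.

Bundles are disjoint subsets of $O$ of size at most $b$. The set $M(N_f)$ consists of the two ends of $f$ and $|N_f|-1$ members of $P$. The graph $\Gamma$ is locally determined and has maximum degree at most $k$. We write $e(\cdot)$ and $v(\cdot)$ for the numbers of edges and nodes of a graph.

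**Lemma 3.3.** *For every $O$, the graph $\Gamma$ has no cycle of length at most $g$. Moreover, $\tilde{\mathbb E}[e(\Gamma)-v(\Gamma)]\ge\gamma|M|$.*

*Proof.* Suppose there is a cycle of length at most $g$, possibly a pair of parallel edges. Let $N$ be the union of its bundles. Then $|M(N)|=|N|\le gb\le s$, so $M(N)$ is tight and lies in $P$. This is impossible, since it contains nodes of $A$.

For $m\in M$, let $d(m)$ be the number of $f\in O$ with $|f\cap m|\ge2$. Then $\deg_G(m)\le k-d(m)$ and $d(m)\le\lfloor k/2\rfloor\le k-2$. Also $x(\mathrm{cl}(M))\le\tilde{\mathbb E}\,d(M)$. Let $n_j$ be the number of $f\in O'$ with exactly $j$ neighbors in $A$, so that $n_0=0$. Counting the edges between $A$ and $O'$ gives, locally,

$$3|O'|\le k|A|-d(A)+n_2+2n_1. \tag{3.5}$$

Suppose $f\in O'$ has a single neighbor $m$ in $A$. Its other neighbors lie in a tight set of size at most $(k-1)s$. Adding $m$ keeps this set tight, so $m\in P_{ks}\setminus P_s$. By (3.4), $\tilde{\mathbb E}\,n_1\le\gamma|M|$.

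Call an edge of $G$ between a cluster and some $f\in O'$ *wasted* if the cluster is not assigned to $f$. Locally, $n_2$ is at most $e(\Gamma)$ plus the number of wasted edges. We bound the latter separately for small and large clusters.

A small cluster with $M$-side $K$ has at least $2|K|-1$ internal edges. So at most $(k-2)|K|-d(K)+1$ edges leave it towards $O'$. If there is any such edge, then one of them is not wasted. Since $d(K)\le(k-2)|K|$, in either case the cluster has at most $(k-2)|K|-d(K)$ wasted edges. This inequality is local because the cluster has bounded size.

For large clusters we need a local substitute for connectivity. Let $P^*$ be the union of their $M$-sides, and let $e^*$ be their total number of internal edges. They have exactly $2|P^*|$ nodes.

Given $Z\subseteq M$, call a node of a large cluster *attached* if its distance to $Z$ within the cluster is between $1$ and $2\rho$. Each attached node picks the first edge that leads closer to $Z$. No edge is picked twice, so locally $e^*$ is at least the number of attached nodes.

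Now put each member of $M$ into $Z$ independently with probability $\gamma/4$. A node of a large cluster has at least $\rho$ members of $M$ within distance $2\rho$ in the cluster. It is therefore attached with probability at least $1-\gamma/4-(1-\gamma/4)^\rho\ge1-\gamma/2$. This probability is a local function of $O$, so $\tilde{\mathbb E}\,e^*\ge(2-\gamma)\tilde{\mathbb E}|P^*|$.

Large clusters have at most $k|P^*|-d(P^*)-e^*$ wasted edges, and this holds locally. Combining the two kinds of clusters,

$$\tilde{\mathbb E}\,n_2\le\tilde{\mathbb E}\bigl[e(\Gamma)+(k-2)|P|-d(P)\bigr]+\gamma|M|.$$

We substitute this into (3.5) and use the identity $|O|=|O'|+|P|$ to get

$$3x(E)+x(\mathrm{cl}(M))\le(k+1+3\gamma)|M|+\tilde{\mathbb E}[e(\Gamma)-v(\Gamma)].$$

The lemma follows because $M$ violates (3.1). $\square$

**3.2 Links.** We next prune $\Gamma$ so that walks in it branch regularly. A node of a graph is *bad* if it has degree at most $1$, or if it lies on a path of $\ell$ nodes that all have degree $2$. Let $\Gamma_0=\Gamma$, and obtain $\Gamma_{i+1}$ from $\Gamma_i$ by deleting all its bad nodes.

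This operation does not decrease $\tilde{\mathbb E}[e-(1+1/\ell)v]$. Indeed, a node of degree at most $1$ removes at most one edge. The set $Y$ of bad nodes of degree $2$ is incident with $|Y|+\partial/2$ edges, where $\partial$ edges have exactly one end in $Y$. Charge each of these $\partial$ edges equally to the first $\ell$ nodes of the path in $Y$ that it enters. This shows $\partial\le2|Y|/\ell$ locally.

Each node is deleted at most once. So for some $i$ bounded in terms of $k$ and $\gamma$, the graph $\Gamma'=\Gamma_i$ satisfies

$$\tilde{\mathbb E}[\text{number of bad nodes of }\Gamma']\le\theta\gamma k^{-\ell L-2}|M|. \tag{3.6}$$

By Lemma 3.3 and $1/\ell\le\gamma/2$, we also have $\tilde{\mathbb E}[e(\Gamma')-v(\Gamma')]\ge\gamma|M|/2$.

A *branch node* is a node of degree at least $3$ in $\Gamma'$. If $f$ is an edge of $\Gamma'$ at a branch node $u$, its *port* at $u$ is the first vertex of $f\cap u$, in a fixed order of $V$. We call such a vertex an *active port* for $O$. Different edges at $u$ have different ports.

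Let $\Pi$ be the value of $\tilde{\mathbb E}$ on the number of active ports. Since $\sum_u(\deg u-2)=2(e-v)$,

$$\Pi\ge\gamma|M|,\qquad \tilde{\mathbb E}[\text{number of branch nodes}]\le\Pi/3. \tag{3.7}$$

A *thread* is a path in $\Gamma'$ of length at most $\ell$ whose ends are branch nodes and whose inner nodes have degree $2$. A *route* is a path consisting of $L$ threads. Its *weight* is the product of $1/(\deg u-1)$ over its $L-1$ inner branch nodes $u$. This is the probability that a non-backtracking random walk, started along either end of the route, follows the route.

The union of the bundles along a thread is a *layer*, and it covers at most $\kappa$ vertices. We record a route as a *link*, which consists of its two end ports and its sequence of $L$ layers, up to reversal. A link is thus an object that does not refer to $O$, and there are polynomially many links.

Let $\omega_p(O)$ be the weight of the route that gives the link $p$, or $0$ if there is no such route. The route is unique by the girth bound. Put $W_p=\tilde{\mathbb E}\,\omega_p$, and discard the links with $W_p=0$.

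Let $N_p$ be the union of the layers of $p$. It is a matching covering at most $\kappa L$ vertices. If $p$ has ends $u,u'\in M$, then counting inner nodes and clusters gives

$$|M(N_p)\setminus\{u,u'\}|\le|N_p|-1. \tag{3.8}$$

**Lemma 3.4.** *For every $O$, every port $a$ and every vertex $w\in V$, the following hold.*

1. *The links at $a$ have total $\omega$-weight at most $1$.*
2. *The links at $a$ whose $j$-th layer, counted from $a$, covers $w$ have total $\omega$-weight at most $2^{1-j}$.*
3. *The links from $a$ to a given $u'\in M$ have total $\omega$-weight at most $2^{1-L}$.*
4. *The links that cover $w$ have total $\omega$-weight at most $L$.*

*These inequalities are local. Furthermore, $(1-\theta)\Pi\le2\sum_pW_p\le\Pi$.*

*Proof.* Part 1 follows from the random walk interpretation. Since the girth exceeds $2\ell L$, any two nodes are joined by at most one path of length at most $\ell L$. Each inner branch node at least halves the probability of following a given path, and $w$ lies in at most one bundle. This gives parts 2 and 3.

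For part 4, at most one thread has a layer covering $w$. Orient this thread and fix its position among the $L$ threads of a route. The weight then factors into the probabilities of two outward walks, so each position contributes at most $1$.

Finally, equality holds in part 1 if $a$ is active and its node is at distance more than $\ell L$ from every bad node. Each bad node is within distance $\ell L$ of at most $k^{\ell L+2}$ active ports. The last claim now follows from (3.6) and (3.7). $\square$

**3.3 Gluing Links from Different Samples.** A *label* for $u\in M$ is a pair $\sigma=(I,\chi)$, where $I\subseteq u$ and $\chi:V\to u$ is a coloring whose colors are the $k$ vertices of $u$. Suppose that $u$ is a branch node for $O$. We say that $\sigma$ *fits* $O$ if the following two conditions hold.

- $I$ is the set of active ports in $u$.
- For each $a\in I$ and each link $p$ at $a$ with $\omega_p(O)>0$, every vertex covered by the first $R$ layers of $p$, counted from $a$, has color $a$.

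By the girth bound, different ports constrain disjoint sets of vertices. At most $\kappa k^{R+1}$ vertices are constrained in total. So a uniformly random label fits with probability at least $1/B$. Define

$$\phi_u(\sigma,O)=\frac{\mathbf 1[\sigma\text{ fits }O]}{\Pr_{\sigma'}[\sigma'\text{ fits }O]},$$

and set $\phi_u=0$ if $u$ is not a branch node. For each $\sigma$ this is a local function of $O$, and

$$0\le\phi_u\le B,\qquad \mathbb E_\sigma\,\phi_u(\sigma,O)=\mathbf 1[u\text{ is a branch node}]. \tag{3.9}$$

Put $\psi_u(\sigma)=\beta+\tilde{\mathbb E}\,\phi_u(\sigma,\cdot)$, so that $\beta\le\psi_u\le2B$.

> **Gluing Routine**
>
> 1. Independently for each $u\in M$, draw a uniform label $\sigma_u=(I_u,\chi_u)$, and make $u$ a *terminal* with probability $\xi\psi_u(\sigma_u)$. If $u$ is a terminal, the ports in $I_u$ are *open*.
> 2. For a link $p$ whose ends $u,u'$ are both terminals, let
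> $$q_p=\frac{\tilde{\mathbb E}\,[\,\omega_p\,\phi_u(\sigma_u,\cdot)\,\phi_{u'}(\sigma_{u'},\cdot)\,]}{\xi\,\psi_u(\sigma_u)\,\psi_{u'}(\sigma_{u'})}.$$
> Let $q_p=0$ for all other links. Select each link independently with probability $Cq_p$.
> 3. Two selected links *clash* if they have the same two terminals, or if they have no common port but cover a common vertex. Delete one link from each clashing pair.
> 4. At each port with more than $C$ remaining links, delete the excess.
> 5. Regard the remaining links as edges of a graph on the ports, and find a maximum matching $F$ in this graph. Return $N=\bigcup_{p\in F}N_p$.
>
> *Figure 2: The gluing routine.*

Let $q(a,u')$ be the sum of $q_p$ over the links from the port $a$ to $u'$. By Lemma 3.4(3) and (3.9),

$$q(a,u')\le\tau. \tag{3.10}$$

Together with (3.3), this shows that all probabilities in the routine are at most $1$. If $q_p>0$, then some $O$ has $\omega_p(O)>0$ and is fitted by both labels, so both ports of $p$ are open.

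**Lemma 3.5.** *The routine returns a matching $N$, and $N$ is improving with probability at least $\xi\gamma/(5k)$.*

*Proof.* The links in $F$ have no common ports and do not clash. Hence they are vertex disjoint, and $N$ is a matching. Let $T$ be the number of terminals. By (3.8),

$$|N|-|M(N)|\ge|F|-T. \tag{3.11}$$

We estimate the right side in four steps.

*First moments.* Let $T'$ be the number of open ports. By (3.7), (3.9) and $k\beta|M|\le\theta\Pi$,

$$\mathbb E\,T\le(\tfrac13+\theta)\xi\Pi,\qquad \mathbb E\,T'\le(1+\theta)\xi\Pi. \tag{3.12}$$

When we average $q_p$ over the outcome at one of its ends $u$, the factor $\psi_u$ cancels against the probability that $u$ is a terminal. Then (3.9) removes the factor $\phi_u$. Doing this at both ends gives $\mathbb E\,q_p=\xi W_p$. So the expected number of selected links is at least $\frac{1-\theta}{2}C\xi\Pi$.

Next, condition on $u$ being a terminal with label $\sigma_u$. For a link $p$ at a port $a\in u$, averaging over the other end shows that the conditional mean of $q_p$ is

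$$\alpha_p=\tilde{\mathbb E}[\omega_p\,\phi_u(\sigma_u,\cdot)]\,/\,\psi_u(\sigma_u).$$

Multiply parts 1 and 2 of Lemma 3.4 by $\phi_u$ and apply $\tilde{\mathbb E}$. This shows that both parts hold with $\alpha$ in place of $\omega$. Also, if $\alpha_p>0$, then $\chi_u$ gives color $a$ to all vertices in the first $R$ layers of $p$.

*Degrees.* Let $D_a$ be the number of links selected at an open port $a\in u$ in Step 2. Under the conditioning above, the variables $q(a,u')$ for different $u'$ are independent. They lie in $[0,\tau]$ and their means sum to at most $1$. So the conditional mean of $D_a^2$ is at most $C^2(1+\tau)+C\le C^2(1+2\theta)$.

Using (3.12) and $\mathbb E\sum_aD_a\ge(1-\theta)C\xi\Pi$, we get

$$\mathbb E\sum_{a\text{ open}}(D_a-C)^2\le\bigl[(2+2\theta)(1+\theta)-2(1-\theta)\bigr]C^2\xi\Pi\le7\theta C^2\xi\Pi.$$

By Cauchy-Schwarz, the expected number of links deleted in Step 4 is at most $\sqrt{7\theta(1+\theta)}\,C\xi\Pi\le0.03\,C\xi\Pi$.

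*Clashes.* We distinguish clashing pairs by their number of common terminals.

- **Two common terminals.** By (3.10), the links between two given terminals have total $q$-value at most $k\tau$. The expected number of such pairs is at most $C^2k\tau\,\xi\Pi$.

- **No common terminal.** Here $q_p$ and $q_{p'}$ are independent. Each link covers at most $\kappa L$ vertices. By Lemma 3.4(4), the expected number of such pairs is at most $C^2\xi^2\sum_pW_p\cdot\kappa L\cdot L\le C^2\kappa L^2\xi\cdot\xi\Pi$.

- **One common terminal $u$.** The links $p,p'$ use different ports $a,a'\in u$. Conditioned on the outcome at $u$, the variables $q_p$ and $q_{p'}$ are independent, with means $\alpha_p$ and $\alpha_{p'}$. Suppose both means are positive, and a common vertex lies in layer $j$ of $p$ and layer $j'$ of $p'$, counted from $u$. Name the links so that $j\ge j'$.

  The first $R$ layers of the two links have different colors, so $j>R$. For fixed $p'$, its first $j$ layers cover at most $\kappa j$ vertices. Hence the possible links $p$ at $a$ have total $\alpha$-value at most
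  $$\sum_{j>R}\kappa j\,2^{1-j}=\kappa(R+2)2^{1-R}.$$
  Sum over $p'$, over ordered pairs of ports, and over terminals. The expected number of such pairs is at most $C^2k^2\kappa(R+2)2^{1-R}\,\xi\Pi$.

By (3.2) and (3.3), each of the three bounds is at most $C\xi\Pi/300$. So Step 3 deletes at most $0.01\,C\xi\Pi$ links in expectation.

*The gain.* After Step 4, the graph on the ports is simple and has maximum degree at most $C$. Its expected number of edges is at least $0.459\,C\xi\Pi$. By Vizing's theorem, $F$ contains at least a $1/(C+1)$ fraction of these edges. Hence $\mathbb E|F|\ge0.45\,\xi\Pi$, and by (3.12) and (3.7),

$$\mathbb E[\,|F|-T\,]\ge0.1\,\xi\Pi\ge0.1\,\xi\gamma|M|.$$

Since $|F|\le k|M|/2$ always holds, $|F|>T$ with probability at least $\xi\gamma/(5k)$. The lemma follows from (3.11). $\square$

Each trial takes polynomial time, and $M$ is enlarged at most $|E|$ times. This proves Theorem 3.1. In particular, the integrality gap of $(\text{LP}_r)$ is at most $\frac{k+1+4\gamma}{3}$.

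## 4 Going Below the Local Search Ratio

We now use the term $x(\mathrm{cl}(M))$ in (3.1). The *codegree* of a fractional matching $z$ is the maximum of $\sum_{e\supseteq\{v,w\}}z_e$ over distinct vertices $v,w$. The next lemma rounds a small part of an arbitrary fractional matching while doing little damage to one of small codegree.

**Lemma 4.1.** *Let $x$ and $z$ be fractional matchings, where $z$ has codegree at most $\eta\le1/k$, and let $0<\lambda\le\frac1{2k}$. In polynomial time one can sample a matching $N$ in the support of $x$, and a fractional matching $z'\le e^{k\lambda}z$ supported on hyperedges disjoint from $N$, such that*

$$\mathbb E|N|\ge\lambda e^{-k\lambda}x(E),\qquad \mathbb E\,z'(E)\ge\bigl(1-\lambda-k\sqrt{2k\eta}\bigr)z(E).$$

*Proof.* Add each singleton $\{v\}$ with weight $1-x(\delta(v))$, so that the sets containing any vertex have total weight $1$. Mark each hyperedge or singleton $f$ independently with probability $1-e^{-\lambda x_f}$. Let $N$ consist of the marked hyperedges that intersect no other marked set. Then

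$$\Pr[f\in N]\ge(1-e^{-\lambda x_f})e^{-\lambda(k-x_f)}\ge\lambda x_fe^{-k\lambda}.$$

A set $S\subseteq V$ *survives* if it intersects no marked set. This has probability $e^{-\lambda x[S]}$, where $x[S]$ is the total weight of the sets that intersect $S$. Define

$$z''_f=z_f\,e^{\lambda(x[f]-1)}\,\mathbf 1[f\text{ survives}].$$

Then $z''\le e^{k\lambda}z$ and $\mathbb E\,z''(E)=e^{-\lambda}z(E)$.

Condition on the survival of a vertex $v$. The load $Y=z''(\delta(v))$ has mean $\mu=z(\delta(v))\le1$. Its variance is

$$\sum_{f,f'\in\delta(v)}z_fz_{f'}\bigl(e^{\lambda c(f,f')}-1\bigr),$$

where $c(f,f')\le k-1$ is the $x$-weight of the sets that intersect both $f$ and $f'$ but avoid $v$. A set avoiding $v$ intersects hyperedges of $\delta(v)$ of total $z$-weight at most $k\eta$. So $\sum_{f'}z_{f'}c(f,f')\le k^2\eta$ for each $f$. Since $e^{\lambda c}-1\le2\lambda c$, the variance is at most $k\eta\mu$.

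If $\mu\ge\frac12$, then $\mathbb E(Y-1)_+\le\sqrt{k\eta\mu}\le\mu\sqrt{2k\eta}$. If $\mu<\frac12$, the same bound follows from $(Y-1)_+\le(Y-\mu)^2/2$. Obtain $z'$ by decreasing $z''$ at overloaded vertices until it is feasible. The loss is at most the total overload, whose expectation is at most $k\sqrt{2k\eta}\,z(E)$. $\square$

**Lemma 4.2.** *Let $0<\zeta\le\frac12$ and $\eta(\zeta)=\zeta^{k+4}/(4k^5)$. If a fractional matching $z$ has codegree at most $\eta(\zeta)$, then for fixed $k$ and $\zeta$ one can sample in polynomial time a matching in its support of expected size at least $(1-3\zeta)z(E)$.*

*Proof.* Let $\lambda=\zeta/k$ and $n=\lceil\lambda^{-1}\ln(1/\zeta)\rceil$. Apply Lemma 4.1 $n$ times, each time taking the current fractional matching as both $x$ and $z$.

The codegree never exceeds $2\zeta^{-k}\eta(\zeta)=\zeta^4/(2k^5)$. So each round retains at least a $1-\lambda(1+\zeta)$ fraction of the weight in expectation. The matchings from different rounds are vertex disjoint, and their union has expected size at least

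$$\lambda e^{-\zeta}\sum_{i<n}\bigl(1-\lambda(1+\zeta)\bigr)^iz(E)\ \ge\ e^{-\zeta}\,\frac{1-\zeta}{1+\zeta}\,z(E)\ \ge\ (1-3\zeta)z(E).\qquad\square$$

*Proof of Theorem 1.1.* Put

$$\alpha=\frac3{k+1}\le\frac34,\qquad \zeta=\frac1{1000k},\qquad J=\lceil2/\eta(\zeta)\rceil,\qquad \epsilon=\frac{\zeta\,4^{-J}}{k+2}.$$

Let $r_k$ be given by Theorem 3.1 with $\gamma=\epsilon/4$. Take an optimal solution of $(\text{LP}_{r_k})$, with value $\Lambda=x(E)>0$. We find a matching of size at least $(\alpha+\epsilon)\Lambda$. This suffices with $\epsilon_k=\epsilon$, because $\frac1{\alpha+\epsilon}\le\frac1\alpha-\epsilon$.

Let $E_1=E$. For $j=1,\dots,J$, apply Theorem 3.1 to $(V,E_j)$ with the restricted solution of Lemma 2.1. Call the resulting matching $M_j$, and set $E_{j+1}=E_j\setminus\mathrm{cl}(M_j)$. If some $M_j$ has size at least $(\alpha+\epsilon)\Lambda$, we are done, so assume otherwise.

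Let $\Lambda_j=\Lambda-x(E_j)$ be the weight deleted before step $j$. By (3.1),

$$3(\Lambda-\Lambda_j)+(\Lambda_{j+1}-\Lambda_j)\le(k+1+\epsilon)|M_j|\le\bigl(3+(k+2)\epsilon\bigr)\Lambda.$$

Thus $\Lambda_{j+1}\le4\Lambda_j+(k+2)\epsilon\Lambda$, and so $\Lambda_j\le\zeta\Lambda$ for all $j\le J$. The left inequality then gives $|M_j|\ge(\alpha-2\zeta)\Lambda$.

Let $z$ be the average of the incidence vectors of $M_1,\dots,M_J$. Each pair of vertices lies in a hyperedge of at most one $M_j$. So $z$ has codegree at most $1/J$, and $z(E)\ge(\alpha-2\zeta)\Lambda$.

Apply Lemma 4.1 to $x$ and $z$ with $\lambda=\frac1{8k}$, obtaining $N$ and $z'$. The error term satisfies $k\sqrt{2k/J}\le\zeta$, and $z'$ has codegree at most $e^{1/8}/J\le\eta(\zeta)$. Round $z'$ by Lemma 4.2 and add the result to $N$. The expected size of this matching is at least

$$\tfrac78\lambda\Lambda+(1-3\zeta)(1-\lambda-\zeta)(\alpha-2\zeta)\Lambda\ \ge\ \Bigl(\alpha+\bigl(\tfrac78-\alpha\bigr)\lambda-6\zeta\Bigr)\Lambda\ \ge\ \Bigl(\alpha+\frac1{200k}\Bigr)\Lambda.$$

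No matching is larger than $\Lambda$. So the size is at least $(\alpha+\epsilon)\Lambda$ with probability at least $\frac1{400k}$, and we repeat until this happens. The last inequality has constant slack, so polynomially many bits of precision suffice for the real numbers involved. $\square$

*Proof of Theorems 1.2 and 1.3.* The upper bounds follow from Theorem 1.1 and Lemma 2.2.

For the lower bound we use the construction of [CL10, Section 3.2]. Let $p$ be the largest power of two with $p\le k-2$, and take a projective plane of order $p$, which is a triangle when $p=1$. Replace each line by $q$ copies, and pad each copy to size $k$ with new vertices of its own. Any two hyperedges intersect, so the optimum is $1$. The maximum degree is $\Delta=(p+1)q$.

As shown in [CL10], for an intersecting hypergraph it is feasible after $l$ rounds to give value $1/(\Delta+l)$ to each hyperedge and value $0$ to all monomials of higher degree. This solution has value

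$$\Bigl(p+\frac1{p+1}\Bigr)\frac{\Delta}{\Delta+l}.$$

We have $k+1\le2p+2$, and $p+\frac1{p+1}\ge\frac98\cdot\frac{2p+2}3$ for every power of two $p$. So the value exceeds $\frac{k+1}3$ whenever $l<\Delta/8$. $\square$

## Concluding Remarks

For every fixed $k\ge3$, a constant level of the Sherali-Adams hierarchy with slack variables has a better worst case ratio for unweighted hypergraph matching than local search with swaps of size $O(|E|^{1/5})$. Our proof gives no useful numerical improvement, and the limit of the integrality gap of $(\text{LP}_r)$ remains unknown even for $k=3$.

The proof also does not extend to general weights. The gluing routine gains a constant per link, while a link contains at least $L$ hyperedges, so small differences in weight can cancel the gain. It would be interesting to know whether weighted 3-dimensional matching has a polynomial size relaxation with integrality gap at most $4/3$.
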